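# Sample-Path Solution of Stochastic Variational Inequalities without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

Gürkan, Özge and Robinson proved that a strongly regular solution of a polyhedral variational inequality is approximated by solutions of sample problems, provided that the sample functions are continuous and converge uniformly on compact sets. We show that for averages of independent, identically distributed observations, both requirements can be replaced by conditions on the distribution of the noise at one or two points at a time. Suppose that the noise has finite variance and is Lipschitzian in $L^p$ for some $p>1$. If it has a uniformly bounded density, then in every dimension, with probability tending to one, the sample problem has an exact solution whose error is governed by the sampling error at a single point. For $p>2$ this holds almost surely for all large samples. Without a density, continuity of the sample functions and $p>k-1$ suffice in $\mathbb{R}^k$. Examples show that the first result fails at $p=1$, and that for $k\ge3$ the second fails at $p=k-1$.

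Key words: Variational inequality, sample average approximation, strong regularity, mean-square Lipschitz continuity, stopping time

## 1 Introduction

In this paper we ask when a variational inequality defined by a sample average $f_n$ has a solution near a given solution $x_0$ of the problem defined by the expectation $f$. The basic result is Theorem 5 of Gürkan, Özge and Robinson [10]. It assumes that the $f_n$ are continuous and converge to $f$ uniformly on compact sets, and it bounds the error by a supremum of $\|f_n-f\|$.

For sample averages, uniform convergence requires the supremum of a single observation to be integrable. We work instead with the condition

$$\mathrm{E}\|g(x,\zeta)-g(x',\zeta)\|^p\le L^p\|x-x'\|^p \tag{1}$$

on the noise $g$ in one observation. The case $p=2$ is familiar from stochastic approximation [2]. For continuous sample functions on $\mathbb{R}^k$, Kolmogorov's criterion turns (1) into uniform convergence when $p>k$. For $p<k$ the supremum of $\|f_n-f\|$ may be unbounded on every neighborhood of $x_0$.

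Our results concern i.i.d. observations with finite variance that satisfy (1) with $p>1$. The constraint set may be any closed convex set, and $x_0$ must satisfy a condition implied by strong regularity. The contributions are these:

- If the noise has a uniformly bounded density, exact solutions exist with probability tending to one, in every dimension and without continuity of the sample functions. For $p>2$ they exist almost surely for all large $n$.
- Without a density, solutions exist almost surely for large $n$ if the sample functions are continuous and $p>m-1$. Here $m\le k$ is the dimension of a subspace containing the noise.
- In both cases some solution obeys the error bound of [10] with the supremum replaced by the sampling error at one point, up to a remainder $o_P(n^{-1/2})$.
- The exponents $1$ and, for $m\ge3$, $m-1$ are sharp. In particular, there is a problem in $\mathbb{R}^3$ with smooth, mean-square Lipschitzian sample functions whose unique sample-path solution tends to infinity almost surely.

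We obtain one good solution, whereas [10] controls all solutions in a neighborhood. Example 5 shows that this restriction is unavoidable in our setting.

The other general results known to us control the noise uniformly in $x$. King and Rockafellar [12] derive limit laws from a square-integrable pathwise Lipschitz constant. Consistency, exponential bounds and confidence regions are obtained in [7,13,21] and [17, Section 5.2] from uniform convergence or from integrable pathwise bounds. Huber [11] admits discontinuous equations, but he bounds expected local suprema and assumes that approximate roots exist. The recent rates of [15] for discontinuous optimization also rest on uniform control. Tian and Royset [19,20] study when convergence holds in the stronger Lipschitz norm, starting from an integrable pathwise Lipschitz constant. None of these results covers Example 5.

Several of our tools come from other fields. The proof of Theorem 2 combines a stopping argument of Calderón–Zygmund type, related to Lipschitz truncation [1], with a small-ball estimate in the spirit of Bulinskaya's lemma [3]. We link the two by splitting the sample: each half keeps the solution away from the places where the other half is irregular. The restriction to hypersurfaces in Theorem 3, and the resulting exponent, are known from nonlinear elasticity [14,18].

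Section 2 fixes the setting. Section 3 contains two auxiliary theorems and the main result. Section 4 gives the examples, and Section 5 lists open questions.

## 2 Background and Formulation

Let $C\subset\mathbb{R}^k$ be closed and convex with normal cone $N_C$, let $\Theta$ be open, and let $f:\Theta\to\mathbb{R}^k$ be continuous. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\Pi_C$ for the projector on $C$. Given an approximation $f_n$, put $e_n=f_n-f$ and

$$X_n(y)=\{x\in C\cap\Theta\mid y\in f_n(x)+N_C(x)\}.$$

Theorem 5 of [10] assumes that $C$ is polyhedral, that $f$ has a strong derivative satisfying a coherent orientation condition at a solution $x_0$, and that almost surely the $f_n$ are continuous and converge to $f$ uniformly on compact sets. It concludes that for large $n$ and small $y$, the part of $X_n(y)$ near $x_0$ is nonempty and lies in $B(x_0,\lambda(\xi_n+\|y\|))$. Here $\xi_n$ is the supremum of $\|e_n\|$ over a fixed compact set.

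We need only the following property of the limit problem.

**Definition 1** *A* Lipschitzian branch *through $x_0$, with modulus $\lambda$, is a $\lambda$-Lipschitzian map $\sigma:B(0,2\beta)\to C\cap\Theta$, where $\beta>0$, such that $\sigma(0)=x_0$ and $v\in f(\sigma(v))+N_C(\sigma(v))$ for each $v\in B(0,2\beta)$. We write $C_0$ for its compact range.*

Under the hypotheses of [10], Theorem 4 of that paper gives the normal map $f\circ\Pi_C+I-\Pi_C$ a Lipschitzian local inverse. Composing this inverse with $\Pi_C$ yields a branch with the same modulus. More generally, strong regularity [16] provides a branch over any closed convex set.

Suppose that on $C_0$ the function $e_n$ takes its values in a subspace $V$ of dimension $m\ge1$. One may always take $V=\mathbb{R}^k$, but a smaller $V$ is available when some components of $f$ are known exactly. Let $\pi$ be the projector of $V$ on $V\cap B(0,\beta)$. For $\|y\|\le\beta$ define

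$$u(w)=e_n(\sigma(y+\pi w)),\qquad w\in V. \tag{2}$$

If $w+u(w)=0$ and $\|w\|\le\beta$, then $x=\sigma(y+w)$ satisfies $f_n(x)-y=f(x)-(y+w)$, so $x\in X_n(y)$.

We measure accuracy by

$$\rho_n(y)=\operatorname{dist}\big(\sigma(y-e_n(\sigma(y))),\,X_n(y)\big),$$

with $\rho_n(y)=\infty$ if $X_n(y)$ is empty or $\|e_n(\sigma(y))\|>\beta$. Thus

$$w+u(w)=0,\quad \|w\|\le\beta,\quad\|u(0)\|\le\beta\quad\Longrightarrow\quad\rho_n(y)\le\lambda\|w+u(0)\|. \tag{3}$$

The statement $\rho_n=O_P(a_n)$ means that for each $\epsilon>0$ there is an $A$ such that, for all large $n$, $\rho_n\le Aa_n$ outside an event of probability at most $\epsilon$. We interpret $o_P$ similarly.

We use the theorems of Poincaré, Vitali and Lebesgue as found in [9], together with three facts about i.i.d. random elements $Y_1,Y_2,\dots$

**(F1)** If the $Y_i$ are centered vectors in $\mathbb{R}^m$ and $p>1$, then $\mathrm{E}\|Y_1+\dots+Y_j\|^p\le c_{m,p}\,j^{\max\{1,p/2\}}\,\mathrm{E}\|Y_1\|^p$. This follows from the Marcinkiewicz–Zygmund inequality [8].

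**(F2)** If $Y_1$ has a density on $\mathbb{R}^m$ bounded by $M$, then $Y_1+\dots+Y_j$ has a density bounded by $(e/j)^{m/2}M$. This is the case of order $\infty$ of the inequality in [6].

**(F3)** If the $Y_i$ are centered continuous random functions on a compact subset of a Euclidean space and $\mathrm{E}\sup\|Y_1\|<\infty$, then almost surely their averages tend to zero uniformly [17, Section 7.2.5].

## 3 Solution of the Sample Problems

We first prove two results on the equation $w+u(w)=0$, then deduce the main theorem, and then discuss its consequences. In this section $|\cdot|$ is the maximum norm and $\operatorname{vol}$ is Lebesgue measure. In Theorems 2 and 3 the letter $c$ denotes constants depending only on $m$ and $p$.

**Theorem 2** *Let $p>1$. For $i=1,2$ let $(\Omega_i,P_i)$ be a probability space and let $u^i:\Omega_i\times\mathbb{R}^m\to\mathbb{R}^m$ be jointly measurable. Suppose that each $u^i(w)$ has a density bounded by $K$, and that*

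$$\mathrm{E}|u^i(w)-u^i(w')|^p\le\eta|w-w'|^p\quad\text{for all } w,w'. \tag{4}$$

*Put $u=u^1+u^2$ on the product space, and let $R>0$ and $0<s\le1/4$. Then outside an event of probability at most $c\eta s^{-p}(1+KR^m)$ the following holds:*

$$\text{if } |u(0)|\le R,\ \text{ there is a } w \text{ with } w+u(w)=0 \text{ and } |w+u(0)|\le3sR. \tag{5}$$

**PROOF.** By (4) and Tonelli's theorem, each $u^i$ is almost surely in $L^p_{\rm loc}$. We discard the null sets on which this fails.

A *grid cube* is a set $Q=2^{-j}R(q+[0,1)^m)$ with $j\ge0$ and $q\in\mathbb{Z}^m$. Write $\ell_Q$ for its side, $z_Q$ for its center, $Q^*$ for the closed concentric cube of side $3\ell_Q$, and $u_Q$ for the mean of $u$ over $Q$. Let $W=[-6R,6R]^m$.

*Step 1: rough cubes occupy little volume.* Call $Q$ *$i$-rough* if $Q^*\subset W$ and

$$\int_{Q^*}|u^i-u^i_Q|>2^{-m-1}s\,\ell_Q\operatorname{vol}Q.$$

This property depends only on $\omega_i$. With $b_1,\dots,b_m$ the coordinate vectors, put

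$$\Gamma_i=\liminf_{j\to\infty}\sum_{l=1}^m\int_W j^p\,|u^i(w+b_l/j)-u^i(w)|^p\,dw.$$

Fatou's lemma and (4) give $\mathrm{E}\Gamma_i\le c\eta R^m$. When $\Gamma_i$ is finite, a subsequence of the difference quotients realizing the lower limit converges weakly in $L^p(W)$, because $p>1$. The limits are the weak derivatives of $u^i$ in the interior of $W$, and $\sum_l\int_W|\partial_lu^i|^p\le\Gamma_i$.

For $Q^*\subset W$, the inequalities of Poincaré and Hölder give

$$\int_{Q^*}|u^i-u^i_Q|\le c\,\ell_Q(\operatorname{vol}Q)^{1-1/p}\Big(\sum_l\int_{Q^*}|\partial_lu^i|^p\Big)^{1/p}.$$

Hence each $i$-rough cube satisfies $\operatorname{vol}Q\le cs^{-p}\sum_l\int_{Q^*}|\partial_lu^i|^p$. By Vitali's lemma, the corresponding cubes $Q^*$ contain a disjoint subfamily whose fivefold enlargements cover all of them. The union of the $i$-rough cubes therefore has volume at most $cs^{-p}\Gamma_i$.

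Let $\mathcal{M}_i$ be the family of maximal $i$-rough cubes. These are disjoint, and every $i$-rough cube lies in one of them, since sides are at most $R$. We have shown that

$$\mathrm{E}\sum_{Q\in\mathcal{M}_i}\operatorname{vol}Q\le c\eta s^{-p}R^m. \tag{6}$$

*Step 2: a chain of approximate solutions.* Call $Q$ *active* if

$$\int_Q|u(w)+z_Q|\,dw\le\ell_Q\operatorname{vol}Q.$$

An active cube satisfies $|u_Q+z_Q|\le\ell_Q$.

By (4) and the inequalities of Hölder and Markov, we have

$$\int_W|u-u(0)|\le sR^{m+1} \tag{7}$$

outside an event of probability at most $c\eta s^{-p}$. On the event where (7) holds and $|u(0)|\le R$, we construct active cubes $Q_0,Q_1,\dots$ with sides $\ell_j=2^{-j}R$ and centers $z_j$ satisfying

$$|z_0|\le\tfrac32R,\qquad |z_{j+1}-z_j|\le\tfrac54\ell_j. \tag{8}$$

These inequalities imply $|z_j|\le4R$, and hence $Q_j^*\subset W$.

Let $Q_0$ be the grid cube of side $R$ containing $-u(0)$. By (7), the mean of $|u+z_0|$ over $Q_0$ is at most $sR+R/2$, so $Q_0$ is active. Also $|u_{Q_0}-u(0)|\le sR$.

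Given $Q_j$, stop if it is 1-rough or 2-rough. Otherwise let $Q_{j+1}$ be the grid cube of side $\ell_j/2$ containing $-u_{Q_j}$. Since $|u_{Q_j}+z_j|\le\ell_j$ and $|u_{Q_j}+z_{j+1}|\le\ell_j/4$, we obtain (8) and $Q_{j+1}\subset Q_j^*$. As $Q_j$ is not rough,

$$\frac1{\operatorname{vol}Q_{j+1}}\int_{Q_{j+1}}|u-u_{Q_j}|\le s\ell_j. \tag{9}$$

The mean of $|u+z_{j+1}|$ over $Q_{j+1}$ is thus at most $s\ell_j+\ell_j/4\le\ell_{j+1}$, so $Q_{j+1}$ is active.

Let $w_*$ be the last center if the chain stops, and the limit of the centers if it does not. This point is measurable, and (8) gives

$$|w_*-z_j|\le\tfrac52\ell_j\quad\text{for every cube } Q_j \text{ of the chain}. \tag{10}$$

*Step 3: the chain avoids small sets determined by one summand.* Fix $\omega_1$ and a grid cube $Q$. If $Q$ is active, then the set $\{w\in Q\mid |u(w)+z_Q|\le2\ell_Q\}$ has volume at least $\frac12\operatorname{vol}Q$. By the density bound for $u^2(w)$, the $P_2$-expectation of this volume is at most $K(4\ell_Q)^m\operatorname{vol}Q$. Therefore

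$$P_2(Q\text{ is active})\le2\cdot4^mK\operatorname{vol}Q.$$

Let $T_Q$ be the event that the chain is defined, contains a cube of side $\ell_Q$, and has $w_*\in Q$. By (10), on $T_Q$ one of the $7^m$ grid cubes of side $\ell_Q$ with center within $3\ell_Q$ of $z_Q$ is active. Hence

$$P_2(T_Q)\le cK\operatorname{vol}Q. \tag{11}$$

If the chain stops at a 1-rough cube, then $T_Q$ occurs for some $Q\in\mathcal{M}_1$. This family is determined by $\omega_1$. Summing (11) over it, integrating in $\omega_1$ and using (6), we find that such a stop has probability at most $c\eta s^{-p}KR^m$. The same bound holds for 2-rough cubes by symmetry.

Again fix $\omega_1$. Call $w$ a Lebesgue point of $u^1$ if the means of $|u^1-u^1(w)|$ over cubes centered at $w$ tend to zero with the side. The remaining points form a null set, which can be covered by grid cubes of arbitrarily small total volume. By (11), the $P_2$-probability that the chain is infinite and $w_*$ lies in this null set is zero. Being a Lebesgue point is a jointly measurable property of $(\omega_1,w)$, so Fubini's theorem applies. Arguing likewise for $u^2$, we conclude that almost surely on the event that the chain is infinite, $w_*$ is a Lebesgue point of $u$.

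*Step 4: the limit is an exact solution.* Suppose that $|u(0)|\le R$ and that none of the exceptional events above occurs. Then the chain is infinite. By (10), $Q_j$ lies in the cube of side $6\ell_j$ centered at $w_*$, so $u_{Q_j}\to u(w_*)$. Since $|u_{Q_j}+z_j|\le\ell_j$, we get $w_*+u(w_*)=0$. Finally, (9) yields

$$|w_*+u(0)|=\lim_j|u_{Q_j}-u(0)|\le sR+\sum_{j\ge0}s\ell_j=3sR.\qquad\square$$

The next result needs neither a density nor independence. It uses the following form of Brouwer's theorem, due to Rothe: if $D$ is a compact box and $T:D\to\mathbb{R}^m$ is continuous with $T(\partial D)\subset D$, then $T$ has a fixed point. Indeed, take $w=\Pi_DT(w)$. If $T(w)\notin D$, then $w\in\partial D$, which contradicts the hypothesis.

**Theorem 3** *Let $p>\max\{1,m-1\}$, and let $u$ be a continuous random function from $\mathbb{R}^m$ to $\mathbb{R}^m$ satisfying (4). Let $R>0$ and $W=[-6R,6R]^m$. Then each nonempty section $\Sigma_{l,t}=\{w\in W\mid w_l=t\}$ satisfies*

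$$\mathrm{E}\sup_{\Sigma_{l,t}}|u-u(0)|^p\le c\eta R^p. \tag{12}$$

*For $0<s\le1/4$, statement (5) holds outside an event of probability at most $c\eta s^{-p-1}$.*

**PROOF.** We apply Kolmogorov's chaining argument within the section. Its $j$th dyadic grid has at most $c2^{j(m-1)}$ points. Link each of them to a nearest point of the preceding grid, or to the origin if $j=0$. The links have length at most $c2^{-j}R$. By (4), the largest increment of $u$ along a link of level $j$ has $L^p$ norm at most $c\eta^{1/p}R\,2^{-j(1-(m-1)/p)}$. These bounds are summable, and continuity gives (12).

Let $S_l$ be the set of $t\in[-6R,6R]$ for which $\sup_{\Sigma_{l,t}}|u-u(0)|>sR$. By (12) its expected length is at most $c\eta s^{-p}R$. So outside an event of probability at most $c\eta s^{-p-1}$, every $S_l$ has length less than $sR$.

If also $|u(0)|\le R$, we can choose $t_l^\pm\notin S_l$ with $\pm(t_l^\pm+u_l(0))\in[sR,2sR]$. The box $D=\prod_l[t_l^-,t_l^+]$ lies in $W$ and contains every point within $sR$ of $-u(0)$. Thus $-u$ maps $\partial D$ into $D$. It has a fixed point $w\in D$, and $|w+u(0)|\le2sR$. $\square$

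We can now state the main result. Informally, the sample problem has a solution that behaves as if the error $e_n$ were constant, even though $e_n$ may be very large elsewhere.

**Theorem 4** *Let $C$ be closed and convex, let $f$ be continuous, and let $\sigma$ be a Lipschitzian branch through $x_0$, with $\lambda$, $\beta$ and $C_0$ as in Definition 1. Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., let $F$ be jointly measurable with $\mathrm{E}F(x,\zeta)=f(x)$, and put*

$$f_n(x)=\frac1n\sum_{i=1}^nF(x,\zeta_i),\qquad g(x,\zeta)=F(x,\zeta)-f(x).$$

*Assume that for $x\in C_0$ the vectors $g(x,\zeta)$ have finite variance and lie in a fixed subspace $V$ of dimension $m\ge1$. Assume that (1) holds on $C_0$ for some $p>1$, and put $\kappa=\min\{1/2,\,1-1/p\}$.*

*(a) Suppose that each $g(x,\zeta)$, $x\in C_0$, has a density on $V$ bounded by a fixed number $M$. Then for each $y$ with $\|y\|\le\beta$,*

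$$\rho_n(y)=O_P(n^{-1/2-\kappa}).$$

*If $p>2$, then also $\rho_n(y)=o(n^{-\theta})$ almost surely, for each $\theta<1-1/p$.*

*(b) Suppose instead that each $F(\cdot,\zeta)$ is continuous and $p>m-1$. Then for each $y$ with $\|y\|\le\beta$,*

$$\rho_n(y)=O_P(n^{-1/2-\kappa p/(p+1)}),$$

*and $\operatorname{dist}(\sigma(y),X_n(y))\to0$ almost surely.*

*(c) If each $F(\cdot,\zeta)$ is continuous and $p>k-1$, then almost surely*

$$\sup_{\|y\|\le\beta}\operatorname{dist}(\sigma(y),X_n(y))\to0.$$

*This remains true if we add to the $f_n$ any continuous random functions that almost surely tend to zero uniformly on $C_0$.*

**PROOF.** Identify $V$ isometrically with $\mathbb{R}^m$, fix $y$, and define $u$ by (2). Constants may now depend on $m,p,\lambda,L$ and $M$.

(a) For $n\ge2$ write $u=u^1+u^2$, where $u^1$ is the sum of the terms $n^{-1}g(\sigma(y+\pi w),\zeta_i)$ with $i\le n/2$. The two summands are independent, and each has at least $n/3$ terms. The map $w\mapsto\sigma(y+\pi w)$ is $\lambda$-Lipschitzian with values in $C_0$. By (1), (F1) and (F2), the hypotheses of Theorem 2 hold with

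$$\eta=cn^{-\kappa p},\qquad K=cn^{m/2}.$$

Suppose that $2\sqrt m\,R\le\beta$ and $0<s\le1/4$. If $|u(0)|\le R$, then both $u(0)$ and the point $w$ in (5) lie in $B(0,\beta)$. By (3), outside an event of probability at most

$$c\,n^{-\kappa p}s^{-p}\big(1+(R\sqrt n)^m\big) \tag{13}$$

we have

$$\|e_n(\sigma(y))\|\le R\quad\Longrightarrow\quad\rho_n(y)\le3\sqrt m\,\lambda sR. \tag{14}$$

Take $R=An^{-1/2}$ and $s=A'n^{-\kappa}$, which are admissible for large $n$. By Chebyshev's inequality the premise of (14) fails with probability at most $A^{-2}\mathrm{E}\|g(\sigma(y),\zeta)\|^2$. The quantity (13) equals $c(A')^{-p}(1+A^m)$. Choosing first $A$ and then $A'$ large proves the first assertion.

Now let $p>2$, so that $\kappa=1/2$. Choose $\tau$ with $\max\{0,\theta-1/2\}<\tau<1/2-1/p$, and take $R=n^{-1/2}\log n$ and $s=n^{-\tau}$. Then (13) is $O(n^{-p(1/2-\tau)}\log^mn)$, which is summable. By the law of the iterated logarithm, the premise of (14) holds almost surely for all large $n$. The Borel–Cantelli lemma gives $\rho_n(y)=O(n^{-1/2-\tau}\log n)=o(n^{-\theta})$.

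(b) By (F1), $u$ satisfies (4) with $\eta=cn^{-\kappa p}$. Theorem 3 gives (14) outside an event of probability at most $cn^{-\kappa p}s^{-p-1}$. Taking $R=An^{-1/2}$ and $s=A'n^{-\kappa p/(p+1)}$ proves the rate.

Next apply (12) to a single observation $g(\sigma(y+\pi\,\cdot),\zeta)$. It shows that this function has an integrable supremum on each face of $D_r=[-r,r]^m$. By (F3), almost surely $u\to0$ uniformly on $\partial D_r$ for every rational $r\in(0,\beta/\sqrt m]$. For each such $r$ and all large $n$, the map $-u$ sends $\partial D_r$ into $D_r$ and so has a fixed point. This yields an element of $X_n(y)$ within $\lambda\sqrt m\,r$ of $\sigma(y)$.

(c) Extend $\sigma$ to $\mathbb{R}^k$ by composing it with the projector on $B(0,2\beta)$. Fix a rational $r>0$ with $2\sqrt k\,r\le\beta$. Let $G_r$ be the set of points of $[-2\beta,2\beta]^k$ having some coordinate in $r\mathbb{Z}$. It is a finite union of sections. By (12) in dimension $k$ and (F3), almost surely $e_n\circ\sigma\to0$ uniformly on $G_r$. The additional terms allowed in (c) preserve this property.

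Take $n$ so large that $|e_n\circ\sigma|\le r$ on $G_r$. Given any $y$ with $\|y\|\le\beta$, choose a box $D$ with vertices in $r\mathbb{Z}^k$ such that

$$y+[-r,r]^k\subset D\subset y+[-2r,2r]^k\subset B(0,2\beta).$$

The map $v\mapsto y-e_n(\sigma(v))$ sends $\partial D$ into $D$, so it has a fixed point $v$. Then $\sigma(v)\in X_n(y)$ and $\|\sigma(v)-\sigma(y)\|\le2\lambda\sqrt k\,r$. Let $r\to0$. $\square$

The definition of $\rho_n$ gives

$$\operatorname{dist}(x_0,X_n(y))\le\lambda\big(\|e_n(\sigma(y))\|+\|y\|\big)+\rho_n(y).$$

This is the bound of [10] for the nearest solution, with $\xi_n$ replaced by the error at one point. In (a) and (b) the remainder is of smaller order than $n^{-1/2}$. Taking $F=f$ in (c) recovers the existence and convergence of solutions under the hypotheses of [10].

For $p\ge2$ the remainder in (a) is $O_P(1/n)$. That order is attained even by the scalar linear problem $F=(1+Z')x+Z$, with $Z$ and $Z'$ independent standard normal variables.

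Suppose that $\sigma$ is directionally differentiable at the origin. By the delta method, the solutions $x_n$ supplied by (a) or (b) for $y=0$ satisfy $\sqrt n(x_n-x_0)\Rightarrow\sigma'(0;Z)$, where $Z$ is centered normal with the covariance of $F(x_0,\zeta)$. This is the limit law of [12], obtained without a pathwise Lipschitz constant.

Theorem 2 needs only two independent summands, so it also applies to the mean of two independent steady-state runs. Suppose that the errors of the runs lie in $V$, satisfy (1) with constants $L_n\to0$, have densities $O(n^{m/2})$ uniformly on $C_0$, and are $O_P(n^{-1/2})$ at $\sigma(y)$. Taking $R=An^{-1/2}$ and $s$ fixed but arbitrarily small then gives $\rho_n(y)=o_P(n^{-1/2})$.

## 4 Examples

In this section $C=\mathbb{R}^k$, $f(x)=x$ and $x_0=0$. The limit problem therefore satisfies every hypothesis of [10], and $\sigma(v)=v$. The first example satisfies the hypotheses of Theorem 4 although uniform convergence fails.

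**Example 5** Let $1<p<k$ and $0<a<\min\{1,\,k/p-1\}$. For $\delta\ge0$ put $\Phi_\delta(v)=v(\|v\|^2+\delta^2)^{-(1+a)/2}$, with $\Phi_0(0)=0$, and let

$$F(x,\zeta)=x+Z+\varepsilon\,\Phi_\delta(x-q).$$

Here $Z$ is standard normal, $\varepsilon$ is a symmetric random sign, $q$ is uniform on $B(0,1)$, and $Z,\varepsilon,q,\delta$ are independent. The last term represents attraction or repulsion by a randomly placed source.

We have $\|\Phi_\delta(v)\|\le\max\{\|v\|,\delta\}^{-a}$ and $\|d\Phi_\delta(v)\|\le3\|v\|^{-1-a}$. Since $2a<k$ and $p(1+a)<k$, the variance of $F$ and the $p$th moment of its derivative are bounded uniformly in $x$. A given segment almost surely misses $q$, so integration along it proves (1). The term $Z$ supplies a bounded density. Thus Theorem 4(a) applies. This includes the case $\delta=0$, in which every sample function is discontinuous and unbounded near its source.

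Now take $\delta=e^{-1/U}$ with $U$ uniform on $(0,1)$. The sample functions are smooth, and if $p>k-1$ then parts (b) and (c) apply as well.

Let $i$ be the index of the smallest of $U_1,\dots,U_n$. The two smallest values, multiplied by $n$, converge in distribution to the first two arrivals of a Poisson process. Hence, with probability tending to one,

$$\delta_i^{-a}\ge e^{a\sqrt n}\max_{j\ne i}\delta_j^{-a}.$$

On the sphere $\|x-q_i\|=\delta_i$, the $i$th source contributes to $nf_n$ a radial field of norm at least $\delta_i^{-a}/2$. Everything else in $nf_n$ has norm at most $n(2+\|\bar Z_n\|+\max_{j\ne i}\delta_j^{-a})$, where $\bar Z_n$ is the mean of the $Z_j$. With probability tending to one the radial field dominates, so $f_n$ has degree $\pm1$ on this sphere and a zero inside it. Moreover, $\|e_n\|$ on the sphere tends to infinity in probability.

The point $q_i$ is uniform on $B(0,1)$, and $\delta_i\to0$. Consequently uniform convergence fails on every neighborhood of $x_0$. Also, no neighborhood has the property that all sample solutions in it converge to $x_0$.

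The next example shows that part (a) fails at $p=1$.

**Example 6** Let $k=1$, $\Theta=(-1,1)$ and $F(x,\zeta)=Z+\operatorname{sgn}(x-U)$, where $Z$ is standard normal and $U$ is independent and uniform on $[-1,1]$. Then $f(x)=x$, the density and variance are bounded, and (1) holds with $p=1$ and $L=2$. But $f_n$ takes its values in $\bar Z_n+n^{-1}\mathbb{Z}$, so almost surely no $f_n$ has a zero.

Our last result shows that the exponents in (b) and (c) are sharp, and that the density hypothesis in (a) cannot be dropped. Letting one extreme observation determine the estimate is a device familiar from examples of inconsistent likelihood estimation [4]. The argument about ties is taken from the theory of discrete maxima; see [5].

**Theorem 7** *For each $k\ge3$ there is an integrand $F$, of class $C^\infty$ in $x\in\mathbb{R}^k$, that has mean $x$ and finite variance, satisfies (1) with $p=k-1$, and has the following property. Each $f_n$ has exactly one zero $x_n$, and almost surely $\|x_n\|\ge\sqrt n$ for all large $n$.*

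**PROOF.** Put $d=k-1\ge2$ and write $x=(z,t)\in\mathbb{R}^d\times\mathbb{R}$. There are nonnegative functions $\psi\in C_c^\infty(\mathbb{R}^d)$ with $\psi(0)=1$ and arbitrarily small $W^{1,d}$ norm. To obtain them, mollify $\min\{1,N^{-1}\log^+(1/\|z\|)\}$ for large $N$.

We construct inductively finite sets $A_j=-A_j\subset[-1,1]^d$ and bounded smooth functions $\varphi_j(z,a)\ge0$. Let $S_j$ be the finite set of sums of fewer than $j^2$ elements of $A_1\cup\dots\cup A_{j-1}$, allowing repetitions and the empty sum. Put $T_j=\max_{i<j}\sup\varphi_i$, with $T_1=0$, and $H_j=j^2(j+T_j)$. Define

$$\varphi_j(z,a)=H_j\sum_{n=1}^{j^2}\sum_{q\in S_j}\psi_j\Big(z-\frac{a+q}{n}\Big),$$

where $\psi_j$ is one of the functions above.

If $a$ is uniform on $[-1,1]^d$, then $(a+q)/n$ has a density bounded by $(n/2)^d$. The numbers $H_j$ and $\#S_j$ do not depend on $\psi_j$. By Minkowski's inequality we can therefore choose $\psi_j$ so that

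$$\sup_z\mathrm{E}\big[\varphi_j(z,a)^d+\|\nabla_z\varphi_j(z,a)\|^d\big]\le\tfrac12. \tag{15}$$

The expression in brackets is uniformly continuous in $(z,a)$, so its Riemann sums in $a$ converge uniformly in $z$. Let $A_j$ be the set of centers of a sufficiently fine partition of $[-1,1]^d$ into equal cubes. Then (15) holds with right side $1$ when $a$ is uniform on $A_j$. This completes the induction.

Let $\zeta=(J,a,\varepsilon)$, where $J$ is a positive integer with $P(J\ge j)=1/j$, the vector $a$ is uniform on $A_J$ given $J$, and $\varepsilon$ is an independent symmetric sign. Put

$$F(x,\zeta)=\big(z-a,\ t-\varepsilon\varphi_J(z,a)\big).$$

The moment bound gives finite variance, and symmetry gives $f(x)=x$. Integrating the gradient along a segment gives (1) with $p=d$ and $L=1$. The only zero of $f_n$ is $x_n=(z_n,t_n)$, where

$$z_n=\frac1n\sum_{i=1}^na_i,\qquad t_n=\frac1n\sum_{i=1}^n\varepsilon_i\varphi_{J_i}(z_n,a_i).$$

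Let $j_n=\max_{i\le n}J_i$. The probabilities $P(j_n<\sqrt n)=(1-1/\lceil\sqrt n\,\rceil)^n$ are summable. If at some time the maximum equals $j$ and is attained twice, then the first two observations with $J\ge j$ both have $J=j$. That event has probability $(j+1)^{-2}$, which is summable in $j$. Hence, almost surely for all large $n$, we have $n\le j_n^2$ and the maximum is attained at a single index $i$.

For such $n$ write $j=j_n$. Then $z_n=(a_i+q)/n$ for some $q\in S_j$, so $\varphi_j(z_n,a_i)\ge H_j$. Every other term in the sum defining $t_n$ has absolute value at most $T_j$. Therefore

$$|t_n|\ge H_j/n-T_j\ge H_j/j^2-T_j=j\ge\sqrt n.\qquad\square$$

If we add an independent standard normal vector $Z$ to this integrand, Theorem 4(a) applies for each fixed $y$. Yet for the random right sides $y=\bar Z_n$, which tend to zero, the only solution is still the divergent one. Thus part (a) cannot be made uniform in $y$ when $1<p\le k-1$.

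## 5 Conclusion

For i.i.d. sampling near a strongly regular solution, an accurate sample-path solution can exist without any uniform law of large numbers. Under finite variance and mean-square Lipschitz continuity the picture is simple. With continuous sample functions, such a solution exists for large $n$ in dimensions one and two, and it can fail to exist in every higher dimension. If the noise has a uniformly bounded density, it exists with probability tending to one in all dimensions, even without continuity.

Two questions remain open. We do not know whether $p>2$ is necessary for the almost sure assertion in Theorem 4(a). We have also not analyzed which solution a standard solver will find when, as in Example 5, the accurate solution is accompanied by spurious ones.

## References

[1] E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, *Archive for Rational Mechanics and Analysis* **86** (1984) 125–145.

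[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, Lower bounds for non-convex stochastic optimization, *Mathematical Programming* **199** (2023) 165–214.

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, Hoboken, NJ, 2009).

[4] R. R. Bahadur, Examples of inconsistency of maximum likelihood estimates, *Sankhyā* **20** (1958) 207–210.

[5] Y. Baryshnikov, B. Eisenberg, and G. Stengle, A necessary and sufficient condition for the existence of the limiting probability of a tie for first place, *Statistics & Probability Letters* **23** (1995) 203–209.

[6] S. G. Bobkov and G. P. Chistyakov, Entropy power inequality for the Rényi entropy, *IEEE Transactions on Information Theory* **61** (2015) 708–714.

[7] X. Chen, A. Shapiro, and H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM Journal on Optimization* **29** (2019) 135–161.

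[8] Y. S. Chow and H. Teicher, *Probability Theory: Independence, Interchangeability, Martingales*, 3rd ed. (Springer, New York, 1997).

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, Boca Raton, FL, 1992).

[10] G. Gürkan, A. Y. Özge, and S. M. Robinson, Sample-path solution of stochastic variational inequalities, CentER Discussion Paper 9787 (Tilburg University, 1997); also *Mathematical Programming* **84** (1999) 313–333. Theorem numbers refer to the discussion paper.

[11] P. J. Huber, The behavior of maximum likelihood estimates under nonstandard conditions, in: *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. I (University of California Press, Berkeley, CA, 1967) 221–233.

[12] A. J. King and R. T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, *Mathematics of Operations Research* **18** (1993) 148–162.

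[13] S. Lu and A. Budhiraja, Confidence regions for stochastic variational inequalities, *Mathematics of Operations Research* **38** (2013) 545–568.

[14] S. Müller and S. J. Spector, An existence theory for nonlinear elasticity that allows for cavitation, *Archive for Rational Mechanics and Analysis* **131** (1995) 1–66.

[15] H. D. Nguyen, J. Westerhout, and X. Guo, On rates of convergence for sample average approximations without smoothness, Preprint, arXiv:2604.25153 (2026).

[16] S. M. Robinson, Strongly regular generalized equations, *Mathematics of Operations Research* **5** (1980) 43–62.

[17] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory* (SIAM, Philadelphia, 2009).

[18] V. Šverák, Regularity properties of deformations with finite energy, *Archive for Rational Mechanics and Analysis* **100** (1988) 105–127.

[19] L. Tian and J. O. Royset, Failure of uniform laws of large numbers for subdifferentials and beyond, Preprint, arXiv:2511.16568 (2025).

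[20] L. Tian and J. O. Royset, Lipschitzian SLLNs for random functions, Preprint, arXiv:2607.20411 (2026).

[21] H. Xu, Sample average approximation methods for a class of stochastic variational inequality problems, *Asia-Pacific Journal of Operational Research* **27** (2010) 103–119.
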